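\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\cB}{\mathcal B}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\paragraph}[1]{\par\addvspace{6pt}\noindent{\itshape #1}\quad}

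\begin{document}

\title{Screening Collapse under Data Accumulation:\\ Erasure of Real Data and a Square-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Keeping all earlier data is the standard remedy for model collapse, because the real observations are never discarded. We show that keeping these observations does not keep their information. In a Gaussian linear model with noisy labels and minimum-norm or ridge generators, an accumulated corpus stored without generation stamps becomes statistically equivalent to one vector, the limit of the generators. We call this \emph{erasure}. In low dimension, it turns the known \(\pi^2/6\) cost of accumulation into a minimax lower bound. In high dimension the cost is far larger. With \(p\) predictors, a real batch of size \(r\asymp\log p\) identifies a fixed sparse support. After accumulation, no procedure beats random selection when \(r\ll\sqrt p/\log p\), for any well-conditioned covariance, and the exponent \(1/2\) is optimal. For independent predictors we find the sharp threshold and show that sure independence screening attains it. For minimum-norm generators, coefficient size \(\beta\) and noise level \(\sigma\), it is \(r\sim(\sigma/\beta)\sqrt{2p}\log p\), unless \(p\) is close to a multiple of \(r\). If \(r\) divides \(p\), screening fails even when \(r\) is nearly of order \(p\). We also give fixed-generation bounds, and show that screening before generation restores the logarithmic sample size.
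\end{abstract}

\noindent\textbf{Keywords:} Data accumulation; Exchangeability; Feature screening; Minimax lower bound; Model collapse.

\section{Introduction}

A model trained on the output of its predecessors can lose the distribution from which the process began \citep{shumailov2024,dohmatob2024}. The best-known remedy is to add each synthetic batch to the earlier data instead of replacing them. In low-dimensional regression, this limits the inflation of the error to a factor of about \(\pi^2/6\) over any number of generations \citep{gerstgrasser2024,dey2024}. The remedy also seems to offer a stronger assurance. Every real observation is still in the corpus, so a better method should be able to recover later whatever the generators missed.

Variable screening puts this assurance to a test. A dense fit to \(r\ll p\) observations predicts almost nothing, although the same observations identify the active variables. \citet{zhangchen2026} introduced screening collapse to describe the loss of these variables under recursive labels. Under replacement, they proved that no late-generation screener improves on random selection in the minimax sense. Under accumulation, they gave sufficient conditions for sure independence screening (SIS) to succeed. With a noiseless generator, independent predictors and \(s\) active variables, batches of size \(r\gg s\log p\) are enough. With a noisy generator, their conditions involve an unevaluated noise-propagation term, and they give no lower bound. It has therefore remained open when accumulation prevents screening collapse, and whether another procedure can succeed where SIS fails.

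We answer these questions for a corpus that does not record which generation produced each observation. Pooled estimators, including pooled SIS, use only this unordered corpus. We let the analyst know the generating mechanism and use unlimited computation. Even so, in the limit the analyst can extract nothing beyond what the limiting generator contains.

The resulting barrier has a simple explanation. The real batch adds a term of order \(r\) to the unnormalized marginal score of an active variable. Until the corpus has about \(p\) rows, the generator predicts nearly zero at new points, so its labels are mostly noise. These labels add a term of order \(\sqrt p\) to every score. Afterwards the generator is accurate enough to reproduce its own errors, and the ranking freezes. Our task is to prove that no procedure can get around this by finding the real observations or by exploiting the dependence among the synthetic ones.

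The contributions are the following.
\begin{itemize}
\item We prove that the unordered corpus converges, as a statistical experiment, to the limiting generator. This holds for every dimension, batch size, covariance and fixed ridge penalty (Theorem~\ref{thm:erasure}).
\item For independent predictors, we compute the effective sample size of this limit and the sharp minimax screening threshold. SIS attains the threshold (Theorem~\ref{thm:sharp}).
\item For every well-conditioned covariance, we show that the critical batch size is \(p^{1/2+o(1)}\). Below it, and at moderate signal strength, the real data become undetectable after order \(r\) generations under any deterministic schedule of ridge penalties (Theorem~\ref{thm:finite} and Proposition~\ref{prop:upper}).
\item We derive prediction lower bounds for all estimators, and show that a generator which screens first is not subject to the barrier.
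\end{itemize}

\subsection{Related Work}

\paragraph{Data accumulation and model collapse.}
Stability under accumulation has been proved for least squares \citep{gerstgrasser2024,ott2026}, exponential families \citep{dey2024} and regular maximum likelihood \citep{barzilai2025}. \citet{turgeman2026} study pooled Gaussian estimation with a vanishing inflow of real data. \citet{wu2026} treat overparameterized self-training under replacement. These works analyze specified estimators. Our model and screening criterion are those of \citet[Section~6.2]{zhangchen2026}, with ridge generators added.

\paragraph{Learning with hidden sources.}
The closest lower bounds for arbitrary procedures are those of \citet{kanabar2026} for discrete distributions and \citet{wangzhang2026} for classification; see also \citet{amin2026}. In those models, sources are hidden within a batch but the order of the batches is known. A real initial batch therefore remains usable forever. Here the order is hidden, and the initial batch is what gets lost. For independent observations, \(r\) atypical points are known to hide among order \(r^2\) typical ones unless their variance is too large \citep{cai2011}. Our synthetic observations depend on the real ones and on each other, so that theory does not apply directly.

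\paragraph{Predictive resampling and exchangeability.}
Accumulation is a form of predictive resampling \citep{fong2023}. Such sequences are known to be asymptotically exchangeable, including for recursive least squares \citep{agnoletto2026}. That property describes late observations and does not say whether early ones can be found. We use absolute continuity with respect to an exchangeable law. The idea that efficient plug-in forecasts and Bayesian forecasts are indistinguishable comes from \citet{dawid1984}.

\paragraph{Screening and interpolation.}
SIS is due to \citet{fanlv2008}. Selection thresholds in the Gaussian sequence model are classical; see \citet{butucea2018}. The new step here is the reduction to that model. The variance peak of a single minimum-norm fit is analyzed by \citet{hastie2022}. We show that accumulation records this peak permanently.

\subsection{Paper Organization}
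Section~\ref{sec:what} defines erasure and gives a generic criterion for it. Section~\ref{sec:setup} specifies the model, and Section~\ref{sec:theory} contains the main theorems. Section~\ref{sec:prediction} treats downstream prediction, Section~\ref{sec:mitigation} treats mitigation, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Supplementary Material that follows the references.

\section{What does an accumulated corpus remember?}
\label{sec:what}

Suppose that Euclidean observations arrive in batches of size \(r\). Batch \(0\) is real, and its law depends on an unknown \(w\). Let \(\cC_g\) be the multiset of all observations in batches \(0,\ldots,g\). A generator \(\theta_g\) is computed from \(\cC_g\) and produces batch \(g+1\). Write \(\Pp_w\) for the law of the whole sequence. If \(\theta_\infty=\lim_g\theta_g\) exists, then
\begin{equation}\label{eq:markov}
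w\longrightarrow\cC_0\longrightarrow\cC_1\longrightarrow\cdots\longrightarrow\theta_\infty
\end{equation}
is a Markov chain. Thus the information in the corpus can only decrease, and it is always at least the information in \(\theta_\infty\). Erasure means that it falls to this floor.

\begin{definition}[Erasure]
The corpus is \emph{erased} on a parameter set \(\cW\) if \(\theta_\infty\) exists almost surely and there are Markov kernels \(\mathcal K_g\), not depending on \(w\), such that
\[
\sup_{w\in\cW}\TV\bigl\{\Law_w(\cC_g),\ \mathcal K_g\Law_w(\theta_\infty)\bigr\}\to0\qquad\text{as }g\to\infty .
\]
\end{definition}

Under erasure, someone who knows only \(\theta_\infty\) can fabricate a corpus with asymptotically the law of the true one. Any decision problem with bounded loss then has the same limiting minimax risk in the two experiments.

\begin{proposition}[Generic erasure principle]
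\label{prop:generic}
Suppose that \(\Pp_w\ll\Pp_0\) for a reference law \(\Pp_0\), and that \(\{d\Pp_w/d\Pp_0:w\in\cW\}\) is relatively compact in \(L^1(\Pp_0)\). Let \(\Pi=\int Q_\theta^{\otimes\infty}\,\varpi(d\theta)\) be a mixture of iid laws under which \(\theta_g\to\theta\) almost surely. Assume that each finite-dimensional marginal of \(\Pp_0\) is absolutely continuous with respect to that of \(\Pi\). Let \(\mathsf h_g\) be the Hellinger distance between the conditional laws of batch \(g+1\), given the earlier batches, under \(\Pp_0\) and \(\Pi\). If \(\sum_g\mathsf h_g^2<\infty\) almost surely under \(\Pp_0\), then the corpus is erased on \(\cW\).
\end{proposition}

The real data need not come from the family \(\{Q_\theta\}\). The main hypothesis is that the generator eventually behaves like a Bayesian forecaster. For the generators below, \(\mathsf h_g=O(1/g)\).

\section{Theoretical Setup}
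\label{sec:setup}

\subsection{Sparse Linear Model and Accumulated Generator}

Let \(X_0,X_1,\ldots\in\R^{r\times p}\) have iid \(N(0,\Sigma)\) rows, where \(\Sigma_{jj}=1\) and \(\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I\). Let \(\eta_0,\eta_1,\ldots\) be iid \(N(0,\sigma^2I_r)\), independent of the designs. The constants \(\Lambda\) and \(\sigma>0\) are fixed. The real coefficient vector is \(w\), with support \(S_0\), and \(\|w\|_\Sigma^2=w^\top\Sigma w\). The labels are
\[
Y_0=X_0w+\eta_0,\qquad Y_g=X_g\theta_{g-1}+\eta_g\quad(g\ge1).
\]
Stack batches \(0,\ldots,g\) into \((X_{0:g},Y_{0:g})\), which has \(R_g=(g+1)r\) rows. The generator is
\[
\theta_g=G_gX_{0:g}^\top Y_{0:g},\qquad G_g=(W_g+\lambda I)^\dagger,\qquad W_g=X_{0:g}^\top X_{0:g},
\]
where \(\lambda\ge0\). The choice \(\lambda=0\) gives the minimum-norm generator. The penalty does not depend on \(g\) unless we say so.

\begin{lemma}[Limiting generator]
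\label{lem:limit}
Put \(B=G_0W_0\), \(\zeta_g=G_gX_g^\top\eta_g\) and \(\Gamma_g=G_gX_g^\top X_gG_g\). Then \(\theta_g=Bw+\sum_{m\le g}\zeta_m\), and almost surely
\[
\theta_g\to\theta_\infty=Bw+\zeta,\qquad\zeta=\sum_{g\ge0}\zeta_g .
\]
Given the designs, \(\zeta\sim N(0,\sigma^2\Gamma)\), where \(\Gamma=\sum_g\Gamma_g\).
\end{lemma}

\subsection{Screening at Generation \(g\)}

As in \citet{zhangchen2026}, each generation may also add \(N\ge0\) fresh observations to a separate screening pool. Their covariates are \(N(0,\Sigma)\). They are labeled by \(w\) at generation \(0\) and by \(\theta_g\) at generation \(g\ge1\), with independent Gaussian noise of fixed positive variance. From now on, \(\cC_g\) is the pair formed by the unordered training pool and the unordered screening pool. Relation~\eqref{eq:markov} still holds.

Pooled SIS ranks the variables by the absolute average of \(x_jy\) over the screening pool, or over the training pool if \(N=0\). It keeps the top \(D\), denoted by \(\widehat S_g(D)\). By the law of large numbers, its score vector tends in probability to \(\Sigma\theta_\infty\).

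For a bounded class \(\cW\) of \(s\)-sparse vectors and \(s\le D\le p\), define
\[
\Risk_g=\inf_{\mathcal A:\,|\mathcal A|\le D}\ \sup_{w\in\cW}\Pp_w\{\supp(w)\nsubseteq\mathcal A(\cC_g)\},
\]
where the selector \(\mathcal A\) may be randomized and may use every model parameter except \(w\). By \eqref{eq:markov}, \(\Risk_g\) increases to a limit \(\Risk_\infty\). Random selection gives \(\Risk_\infty\le1-q_{p,D,s}\), where \(q_{p,D,s}=\binom Ds/\binom ps\). Our main class is
\[
\cW(s,\beta)=\Bigl\{w:\ |\supp(w)|=s,\ \min_{j\in\supp(w)}|w_j|\ge\beta,\ \|w\|_2\le M\Bigr\},
\]
where \(M\) is fixed and \(0<s\beta^2\le M^2\).

\section{Theory of Screening Collapse under Accumulation}
\label{sec:theory}

\subsection{Large-Generation Limit}

\begin{theorem}[Erasure of the accumulated corpus]
\label{thm:erasure}
For all \(p,r\ge1\), \(N\ge0\), \(\lambda\ge0\) and \(\Sigma\), the corpus is erased on every bounded subset of \(\R^p\). In particular, \(\Risk_\infty\) equals the minimax screening risk for the single observation \(\theta_\infty\).
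\end{theorem}

The limit does not depend on \(N\). Real observations that sit in the screening pool and never train a generator leave no trace at all.

\subsection{Effective Sample Size and the Sharp Threshold}

We next measure the information in \(\theta_\infty\). Let \(p,r\to\infty\) with \(r=o(p)\), and let \(d=\min_g|R_g-p|\) be the distance from \(p\) to the nearest multiple of \(r\). We consider two regimes:
\begin{equation}\label{eq:neff}
\neff=
\begin{cases}
\dfrac{r^2}{p\,\{2\log(p/r)+r/d\}},&\text{(M): }\lambda=0\text{ and }d\to\infty,\\[12pt]
\dfrac{r^2}{p\,(1+\ell)^2\log(1+1/\ell)},&\text{(R): }\lambda=\ell p\text{ with }\ell>0\text{ fixed}.
\end{cases}
\end{equation}

\begin{theorem}[Sharp screening threshold]
\label{thm:sharp}
Let \(\Sigma=I_p\), assume \textup{(M)} or \textup{(R)}, and fix \(\epsilon\in(0,1)\). Let \(\cW=\cW(s,\beta)\) with \(s\le D=o(p)\), and put
\[
t_*=\sqrt{2\log s}+\sqrt{2\log\{p/(D-s+1)\}} .
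\]
\begin{enumerate}
\item[(i)] Let \(n=(1+\epsilon)\neff\). For every sequence \(b\in(0,M]\), there are kernels \(\mathcal K\) with
\[
\sup_{\|w\|_2=b}\TV\bigl\{\Law_w(\theta_\infty),\ \mathcal K\,N(w,\sigma^2I_p/n)\bigr\}\to0 .
\]
\item[(ii)] If \(\sqrt{\neff}\,\beta\le(1-\epsilon)\sigma t_*\), then \(\Risk_\infty\to1\).
\item[(iii)] If \(\sqrt{\neff}\,\beta\ge(1+\epsilon)\sigma t_*\), then \(\Risk_\infty\to0\), and pooled SIS satisfies
\[
\inf_{w\in\cW}\liminf_{g\to\infty}\Pp_w\{S_0\subset\widehat S_g(D)\}\to1 .
\]
\end{enumerate}
\end{theorem}

For screening, the \(r\) real observations and all their synthetic descendants are thus worth \(\neff\) clean observations. Take \(s\) and \(\beta\) fixed and \(D=p^{o(1)}\). In regime (M) with \(r/d=o(\log p)\), the critical batch size is
\begin{equation}\label{eq:rstar}
r_*=\frac\sigma\beta\sqrt{2p}\,\log p .
\end{equation}
The real batch alone would need only \(r\asymp\log p\). Ridge regularization saves a factor of order \(\sqrt{\log p}\) in \eqref{eq:rstar}: the best penalty in (R) is \(\ell\approx0.40\), for which \(\neff\approx0.41\,r^2/p\).

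The term \(r/d\) in \eqref{eq:neff} comes from the one generation whose design is closest to square. That generator is badly conditioned, and it labels the next batch. Its error is therefore never averaged away. When the design is exactly square, nothing survives.

\begin{corollary}[Collapse at the rank transition]
\label{cor:resonance}
Let \(\Sigma=I_p\), \(\lambda=0\), \(r\to\infty\) and \(r=o(p)\), and suppose that \(r\) divides \(p\). Then \(\Risk_\infty=1-q_{p,D,s}-o(1)\) for \(\cW(s,\beta)\) and every \(D\).
\end{corollary}

\subsection{Fixed Generations and General Covariance}

We now bound the speed of the loss and remove the independence assumption. Put \(b=\|w\|_\Sigma/\sigma\). Let \(\Pp_*\) be the law of the same recursion when the real labels are replaced by iid \(N\{0,\sigma^2(1+b^2)\}\) variables that are independent of the covariates. This baseline depends on \(w\) only through \(b\). For a statistic \(T\), let \(\Delta(T)\) be the total variation distance between its laws under \(\Pp_w\) and \(\Pp_*\).

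\begin{theorem}[Information loss at a fixed generation]
\label{thm:finite}
Let \(N=0\), \(p\ge2\) and \(b>0\), and allow any deterministic penalties \(\lambda_0,\lambda_1,\ldots\ge0\). There are \(c,C>0\), depending only on \(b\) and \(\Lambda\), such that the following hold for all integers \(1\le h\le g\) with \(rh\log^2p\le cp\).
\begin{enumerate}
\item[(i)] If \(b^2<1/2\), then
\[
\Delta(\cC_g)\le\underbrace{C\sqrt{r/h}}_{\text{dilution}}+\underbrace{C\,rh/p}_{\text{generator feedback}} .
\]
\item[(ii)] For every \(b\), \(\ \Delta(\cC_g)\le C\,rh^{-1/(4+2b^2)}+C\,rh/p\).
\item[(iii)] For every \(b\), \(\ \Delta\{(\theta_m)_{m\ge h}\}\le C\sqrt{r/h}+C\,rh/p\).
\end{enumerate}
Conversely, if \(b\) is fixed, \(r\log p=o(\sqrt p)\) and \(1\le g=o(r)\), then \(\Delta(\cC_g)\to1\).
\end{theorem}

For \(b^2<1/2\), the real signal therefore passes from detectable to undetectable at \(g\asymp r\). In the ultrahigh-dimensional regime, where \(r\) is a power of \(\log p\), part (ii) shows that polylogarithmically many generations suffice at any fixed signal strength.

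\begin{corollary}[The square-root barrier]
\label{cor:barrier}
Fix \(b>0\). Suppose that, for every \(s\)-set \(S\), the class \(\cW\) contains a vector with support \(S\) and \(\|w\|_\Sigma=b\sigma\). If \(r\log p=o(\sqrt p)\), then for every \(\Sigma\), \(\lambda\) and \(N\),
\[
\Risk_\infty=1-q_{p,D,s}-o(1).
\]
For \(N=0\) and any deterministic penalty schedule, the same holds for \(\Risk_g\) if either \(b^2<1/2\) and \(g/r\to\infty\), or \(r=p^{o(1)}\) and \(g/r^{4+2b^2}\to\infty\).
\end{corollary}

The exponent \(1/2\) cannot be improved for any covariance in our class.

\begin{proposition}[Recovery above the barrier]
\label{prop:upper}
Fix \(s\) and \(\beta\). Assume \textup{(R)}, or \textup{(M)} with \(d\ge c_0r\) for a constant \(c_0>0\). There is a constant \(C\), depending only on \(\Lambda\) and on \(\ell\) or \(c_0\), with the following property. If \(\neff\beta^2\ge C\sigma^2\log p\), then the \(s\) largest coordinates of \(|\Sigma^{-1}\theta_\infty|\) are those in \(S_0\) with probability tending to one, uniformly over \(\cW(s,\beta)\).
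\end{proposition}

No margin condition is needed, and the corpus determines both \(\Sigma\) and \(\theta_\infty\) as \(g\to\infty\). Thus the covariance-induced masking that can defeat pooled SIS in \citet{zhangchen2026} is removable, whereas the square-root barrier is not.

\section{How Erasure Limits Downstream Prediction}
\label{sec:prediction}

Erasure constrains every estimator, whether or not it screens. We begin with the classical low-dimensional setting.

\begin{corollary}[The \(\pi^2/6\) cost is unavoidable]
\label{cor:pi}
If \(\lambda=0\) and \(r\ge p+2\), then
\[
\lim_{g\to\infty}\ \inf_{\widehat w}\sup_{w\in\R^p}\E_w\|\widehat w(\cC_g)-w\|_\Sigma^2
=\sigma^2\sum_{k\ge1}\frac p{k(kr-p-1)} .
\]
As \(r/p\to\infty\), the right side is asymptotic to \((\pi^2/6)\,\sigma^2p/r\).
\end{corollary}

The factor \(\pi^2/6\) was known as the cost of one estimator, and it can be removed by reweighting when the batch order is known \citep{amin2026}. Corollary~\ref{cor:pi} shows that no estimator removes it from an unordered corpus. In high dimension, the whole signal can be lost.

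\begin{corollary}[No improvement on the zero predictor]
\label{cor:zero}
Let \(\Sigma=I_p\), assume \textup{(M)} or \textup{(R)}, and let \(s=o(p)\). If \(\neff\beta^2\le(2-\epsilon)\sigma^2\log(p/s)\) for a fixed \(\epsilon>0\), then
\[
\lim_{g\to\infty}\ \inf_{\widehat w}\sup_{w\in\cW(s,\beta)}\frac{\E_w\|\widehat w(\cC_g)-w\|_2^2}{\|w\|_2^2}=1-o(1).
\]
\end{corollary}

\section{Screening before Generation}
\label{sec:mitigation}

One way to prevent these losses is to tag the real observations. Without tags, it is enough to change the order of operations. Define the \emph{screened generator} as follows. At every generation, apply SIS with \(D=s\) to the unordered training pool, and fit least squares on the selected variables.

\begin{proposition}[Sure screening at all generations]
\label{prop:screened}
Let \(N=0\), let \(s\) be fixed, and let \(\|w\|_2\le M\). Suppose that the clean margin \(\min_{j\in S_0}|(\Sigma w)_j|-\max_{j\notin S_0}|(\Sigma w)_j|\) is bounded below by a positive constant. If \(r/\log p\to\infty\), then under the screened generator
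\[
\Pp_w\{\widehat S_g(s)=S_0\text{ for all }g\ge0\}\to1 .
\]
\end{proposition}

Screening before generation thus needs little more than \(\log p\) real observations. Screening after dense generation needs about \(\sqrt p\), whichever screener is used.

\section{Discussion and Conclusion}
\label{sec:discussion}

An accumulated corpus without generation stamps eventually holds only what its generator holds. When the generator is an efficient estimator, the price is a constant factor. When it ignores sparsity, the number of real observations needed for screening grows from \(\log p\) to \(p^{1/2+o(1)}\), and no later analysis can undo the loss.

The results have several limits. They require noisy generator labels and no later inflow of real data. Theorem~\ref{thm:erasure} has no rate, so the sharp constant in Theorem~\ref{thm:sharp} is proved with \(g\to\infty\) taken before \(p\to\infty\). Our explicit horizons apply below the barrier, and we prove their order to be optimal only for \(b^2<1/2\). For general covariance, we locate the threshold only up to logarithmic factors. Proposition~\ref{prop:generic} is not restricted to linear generators, but we have not verified its hypothesis for neural networks.

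\appendix
\section*{Supplementary Material}

We rescale so that \(\sigma=1\). The symbol \(\|\cdot\|\) denotes the Euclidean or operator norm, and ``whp'' means with probability tending to one. We use Bernstein's inequality and net arguments \citep{vershynin2018}. We also use the standard fact that the singular values of an \(m\times k\) standard Gaussian matrix, \(m\ge k\), lie within \(\sqrt k+x\) of \(\sqrt m\) with probability at least \(1-2e^{-x^2/2}\).

\section{Proofs of Erasure}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
The Kabanov--Liptser--Shiryaev criterion states that, under local absolute continuity, \(\Pp_0\ll\Pi\) if and only if \(\sum_g\mathsf h_g^2<\infty\) almost surely under \(\Pp_0\) \citep[Chapter~VII, Section~6]{shiryaev1996}. Hence \(\Pp_0\ll\Pi\), and \(\theta_\infty\) exists almost surely under every \(\Pp_w\).

Let \(\mathcal G_g=\sigma(\cC_m:m\ge g)\). An event \(A\in\bigcap_g\mathcal G_g\) is \emph{exchangeable}, that is, invariant under finite permutations of the observations. The zero--one law of \citet{hewitt1955} says that every exchangeable \(A\) has \(Q_\theta^{\otimes\infty}(A)\in\{0,1\}\). Therefore
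\begin{equation}\label{eq:hs}
\one_A=Q_{\theta_\infty}^{\otimes\infty}(A)\qquad\text{almost surely under \(\Pi\), and hence under }\Pp_0 .
\end{equation}
Since \(\theta_\infty\) is measurable for every \(\mathcal G_g\), we obtain \(\bigcap_g\mathcal G_g=\sigma(\theta_\infty)\) up to \(\Pp_0\)-null sets.

Let \(L_w=d\Pp_w/d\Pp_0\), and let \(\mathcal K_g\) be the \(\Pp_0\)-conditional law of \(\cC_g\) given \(\theta_\infty\). Then \(\mathcal K_g\Law_w(\theta_\infty)\) is the law of \(\cC_g\) under the density \(\E_0[L_w\mid\theta_\infty]\). Its total variation distance from \(\Law_w(\cC_g)\) is at most
\[
\tfrac12\,\E_0\bigl|\E_0[L_w\mid\mathcal G_g]-\E_0[L_w\mid\theta_\infty]\bigr| .
\]
This tends to zero by reverse martingale convergence. It is \(1\)-Lipschitz in \(L_w\in L^1\), so relative compactness makes the convergence uniform.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
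The normal equations at generation \(g-1\) give
\[
X_{0:g}^\top Y_{0:g}=(W_g+\lambda I)\theta_{g-1}+X_g^\top\eta_g .
\]
Since \(\theta_{g-1}\) lies in the range of \(W_g\), applying \(G_g\) gives \(\theta_g=\theta_{g-1}+\zeta_g\). Also \(\theta_0=Bw+\zeta_0\). Almost surely, \(\|G_g\|=O(1/g)\) and \(\sum_{g\ge1}\|X_g\|_F^2/g^2<\infty\). Thus \(\tr\Gamma<\infty\), and the conditionally independent Gaussian series converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erasure}]
Let \(\Pp_0\) be the law with \(w=0\). The ratio \(L_w\) involves only the real observations. It is continuous from \(\R^p\) to \(L^1(\Pp_0)\) by Scheff\'e's lemma, which gives the required compactness.

\paragraph{The training pool.}
Let \(Q_\theta\) be the law of one observation with coefficient \(\theta\), and take \(\varpi=N(0,I)\). Under \(\Pi\), the strong law gives \(\theta_g\to\theta\). All finite-dimensional densities are positive. Given the past and \(X=X_{g+1}\), the next labels have law \(N(X\theta_g,I)\) under \(\Pp_0\), and \(N(X\bar\theta_g,I+X\bar G_gX^\top)\) under \(\Pi\). Here
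\[
\bar G_g=(W_g+I)^{-1},\qquad\bar\theta_g=\bar G_g(W_g+\lambda I)\theta_g=\theta_g+(\lambda-1)\bar G_g\theta_g .
\]
The Kullback--Leibler divergence of the first law from the second is at most
\[
\tfrac12\|X(\theta_g-\bar\theta_g)\|^2+\tfrac14\|X\bar G_gX^\top\|_F^2 .
\]
Under \(\Pp_0\), almost surely, \(\theta_g\) is bounded and \(\|\bar G_g\|=O(1/g)\). Averaging over \(X\) gives \(\mathsf h_g^2=O(g^{-2})\). Proposition~\ref{prop:generic} proves the case \(N=0\).

\paragraph{The screening pool.}
Now let \(N\ge1\). An event \(A\in\bigcap_g\mathcal G_g\) is invariant under finite permutations of either sequence. We show that it equals an exchangeable event of the training sequence, \(\Pp_0\)-almost surely. Then \eqref{eq:hs} and the rest of the preceding proof apply. The zero--one argument is of the type studied by \citet{aldous1979}.

Fix a training sequence \(z\) whose generators are bounded. Let \(\Xi_z\) be the conditional law of the screening sequence, and let \(A_z\) be the section of \(A\). Under \(\Xi_z\), the observations are independent. Their densities are all at least \(\kappa f\), for some everywhere positive density \(f\) and some \(\kappa\in(0,1)\). We can therefore represent observation \(i\) as \(U_i\) if \(\iota_i=1\) and as \(U_i'\) otherwise. All these variables are independent, \(U_i\sim f\), and \(\iota_i\sim\mathrm{Bernoulli}(\kappa)\).

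Given \((\iota,U')\), infinitely many \(U_i\) are in use, so \(\one_{A_z}\) is almost surely constant by the Hewitt--Savage law. Condition on \(\iota_1=\cdots=\iota_n=1\), which leaves the later observations unchanged in law. It follows that \(\one_{A_z}\) almost surely does not depend on the first \(n\) observations when they are drawn from \(f\). Their true laws are equivalent to \(f\), so the same holds under \(\Xi_z\). As \(n\) is arbitrary, \(\Xi_z(A_z)\in\{0,1\}\).

A finite permutation \(\pi\) of \(z\) changes only finitely many generators. Thus \(\Xi_{\pi z}\) and \(\Xi_z\) are equivalent, and also \(A_{\pi z}=A_z\). The set of \(z\) with bounded generators and \(\Xi_z(A_z)=1\) is therefore exchangeable. It equals \(A\) almost surely.
\end{proof}

\section{Proof of the Sharp Threshold}

In this section \(\Sigma=I_p\). Put \(\varepsilon=r/p\) and \(\gamma=r/(p+\lambda)\). Let \(V=2\log(p/r)+r/d\) in regime (M), and \(V=\log(1+1/\ell)\) in regime (R). Then \(\neff=p\gamma^2/V\). Call the setting of Corollary~\ref{cor:resonance} regime (S).

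\begin{lemma}\label{lem:norm}
In \textup{(M)} and \textup{(R)}, \(\|\zeta\|^2/V\to1\) in probability. In \textup{(S)}, \(r/\|\zeta\|^2=O_P(1)\) and \(\|\zeta\|^2=O_P(r+\log p)\).
\end{lemma}

\begin{proof}
A conditionally centered Gaussian vector with random covariance \(A\) has a squared norm whose variance is \(2\E\|A\|_F^2+\operatorname{Var}(\tr A)\). This is the square of a seminorm in \(A\). Hence
\begin{equation}\label{eq:sd}
\E\|\zeta\|^2=\sum_g\E\|\zeta_g\|^2,\qquad\sd(\|\zeta\|^2)\le\sum_g\sd(\|\zeta_g\|^2).
\end{equation}
The law of \(K_g=X_{0:g}X_{0:g}^\top\) is orthogonally invariant. So \(\|\zeta_g\|^2\) is distributed as \(\chi_r^2\,u^\top K_g\{(K_g+\lambda I)^\dagger\}^2u\), where \(u\) is a uniform unit vector and \(\chi_r^2\), \(u\), \(K_g\) are independent.

Let \(\lambda=0\). If \(A\) is a \(k\times k\) standard Wishart matrix with \(m\ge k\) degrees of freedom, then \(1/(A^{-1})_{11}\sim\chi^2_{m-k+1}\). Applying this on the range of \(K_g\) gives
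\begin{equation}\label{eq:exact}
\|\zeta_g\|^2\overset{\mathrm d}=\chi_r^2\,\mathsf B_g\big/\chi^2_{|R_g-p|+1},
\end{equation}
with independent factors. Here \(\mathsf B_g=1\) if \(R_g\le p\), and \(\mathsf B_g\sim\mathrm{Beta}\{p/2,(R_g-p)/2\}\) otherwise. In (M), the coefficient of variation of \eqref{eq:exact} tends to zero uniformly in \(g\). The means sum to
\[
\sum_g\frac{r\min(1,p/R_g)}{|R_g-p|-1}=\{1+o(1)\}\{r/d+2\log(p/r)+O(1)\},
\]
because the nearest generation gives \(r/d\), and the others give \(\log(p/r)+O(1)\) on each side of \(p\). Now \eqref{eq:sd} proves the claim in (M).

In (S), the square generation has \(\|\zeta_g\|^2\sim\chi_r^2/\chi_1^2\), and the other means sum to \(O(\log p)\). This gives the upper bound. Anderson's inequality, applied given the designs, gives \(\Pp(\|\zeta\|\le x)\le\Pp(\|\zeta_g\|\le x)\), and hence the lower bound.

In (R), suppose that \(R_g/p\to\alpha>0\). By the Marchenko--Pastur theorem, the spectral law of \(W_g/p\) tends to a law \(\mu_\alpha\). Its transform \(m=\int(x+\ell)^{-1}d\mu_\alpha\) satisfies \(\ell m+\alpha m/(1+m)=1\). Implicit differentiation gives \(\partial_\ell m=(1+m)\partial_\alpha m\). Since \(\|pK_g(K_g+\lambda I)^{-2}\|\le1/(4\ell)\), we have in \(L^2\)
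\[
\frac pr\|\zeta_g\|^2\to\frac1\alpha\int\frac{x\,d\mu_\alpha}{(x+\ell)^2}=\frac{\partial_\ell(\ell m)}\alpha=-\frac{\partial_\ell m}{(1+m)^2}=-\partial_\alpha\log(1+m).
\]
The \(L^2\) norm of the left side is at most \(C\min\{1,(p/R_g)^2\}\), by the same operator bound and by comparison with \eqref{eq:exact} for \(R_g\ge2p\). The sums in \eqref{eq:sd} are integrals of step functions with mesh \(r/p\). By dominated convergence, the standard deviation tends to zero and the mean tends to \(-\int_0^\infty\partial_\alpha\log(1+m)\,d\alpha=\log(1+1/\ell)\).
\end{proof}

\begin{lemma}\label{lem:smooth}
In all three regimes, \(\Gamma\succeq cI/p\) whp for a constant \(c>0\), and \(\tr(B\Gamma B)=O_P\{\varepsilon\log(1/\varepsilon)\}\).
\end{lemma}

\begin{proof}
When \(W_{g-1}+\lambda I\) is invertible, two uses of the resolvent identity give \(G_{g-1}-G_g=G_gX_g^\top(I+X_gG_{g-1}X_g^\top)X_gG_g\). Thus
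\begin{equation}\label{eq:telescope}
\Gamma_g\preceq G_{g-1}-G_g\preceq(1+\|W_g\|\|G_{g-1}\|)\,\Gamma_g .
\end{equation}
Choose \(g_0,g_1\) with \(R_{g_0}\sim4p\) and \(R_{g_1}\sim36p\). Whp, the spectra of \(W_{g_0}/p\) and \(W_{g_1}/p\) lie in \([1/2,10]\) and \([24,50]\). Summing \eqref{eq:telescope} over \(g_0<g\le g_1\) gives \(\Gamma\succeq(G_{g_0}-G_{g_1})/101\succeq cI/p\).

Whp \(B^2\preceq2W_0/p\), so \(\tr(B\Gamma B)\le(2/p)\sum_g\|X_0G_gX_g^\top\|_F^2\). The matrix \(X_0G_gX_g^\top\) is a block of the hat matrix \(X_{0:g}G_gX_{0:g}^\top\), whose squared Frobenius norm is at most \(\min(R_g,p)\). The term \(g=0\) is at most \(r\). For \(g\ge1\), the \(g(g+1)\) off-diagonal blocks are identically distributed, so the term has mean at most \(\min(R_g,p)/\{g(g+1)\}\). These bounds sum to \(O\{r\log(p/r)\}\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:resonance}]
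\emph{Part (i).} We also treat regime (S), taking \(n=\varepsilon^{1/2}\) there. The plan is to set aside a little isotropic noise, match the remainder by a coupling, and then use the noise to turn the coupling into a total variation bound.

Put \(\tau=\varepsilon^{1/4}p^{-1/2}\) and \(\mathcal E=\{\Gamma\succeq\tau^2I\}\). Given the designs, let \(\zeta'\sim N(0,\Gamma-\tau^2\one_{\mathcal E}I)\), and put \(U=Bw+\zeta'\). By Lemma~\ref{lem:smooth}, adding independent \(N(0,\tau^2I)\) noise to \(U\) produces the law of \(\theta_\infty\), up to \(o(1)\) in total variation. Since \(\tau\sqrt p\to0\), Lemma~\ref{lem:norm} also holds for \(\zeta'\). Define
\[
\widehat\gamma=\tr B/p,\qquad\rho^2=\|\zeta'\|^2+b^2(\tr B^2/p-\widehat\gamma^2).
\]
The law of \((\widehat\gamma,\rho)\) depends on \(w\) only through \(b\). The matrix \(B\) has rank \(r\) and norm at most one, and \(\|X_0X_0^\top/p-I\|=o_P(1)\). Therefore \(\widehat\gamma=\{1+o_P(1)\}\gamma\) and \(\rho^2=\|\zeta'\|^2+O(\varepsilon)\). In every regime, Lemma~\ref{lem:norm} now gives
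\begin{equation}\label{eq:rho}
1/\rho=O_P(1),\qquad\rho/p=o_P(\tau),\qquad\widehat\gamma^2/n\le\rho^2/p\ \text{ whp}.
\end{equation}

Put \(u=w/b\). For orthogonal \(O\), the law of \((B,\zeta')\) equals that of \((OBO^\top,O\zeta')\). To compute the joint law of \((\widehat\gamma,\rho,u^\top U,\|U\|)\), we may thus take \(u=Z/\|Z\|\) for an independent \(Z\sim N(0,I)\). Then \(u^\top B^ku=\tr B^k/p+O_P(\sqrt r/p)\) for \(k=1,2\), and \(u^\top B\zeta'=O_P(\|B\zeta'\|/\sqrt p)\). Both errors are \(o_P(\tau)\), the second by Lemma~\ref{lem:smooth}. The variable \(Z_1=Z^\top\zeta'/\|\zeta'\|\) is standard normal and independent of \((\widehat\gamma,\rho)\). Using \eqref{eq:rho}, we obtain
\begin{equation}\label{eq:coords}
u^\top U=b\widehat\gamma+\rho Z_1/\sqrt p+o_P(\tau),\qquad\|U\|^2=\rho^2+b^2\widehat\gamma^2+o_P(\tau).
\end{equation}

The kernel acts as follows on an observation from \(N(w,I/n)\). It draws \((\widehat\gamma,\rho)\) independently. It multiplies the observation by \(\widehat\gamma\) and adds Gaussian noise to obtain \(\widehat\gamma w+\rho Z'/\sqrt p\), where \(Z'\sim N(0,I)\). This is possible whp by \eqref{eq:rho}; otherwise the kernel outputs zero. It rescales the result to a vector \(U'\) of length \((\rho^2+b^2\widehat\gamma^2)^{1/2}\), and finally adds \(N(0,\tau^2I)\) noise.

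The rescaling factor is \(1+O_P(p^{-1/2})\). Hence \(U'\) also satisfies \eqref{eq:coords}, with \(Z_1=w^\top Z'/b\). Couple \(U\) and \(U'\) so that they share \((\widehat\gamma,\rho,Z_1)\). Their components along \(w\) then agree up to \(o_P(\tau)\). So do the lengths of their components orthogonal to \(w\), because \(1/\rho=O_P(1)\). In both vectors, the direction of the orthogonal component is uniform and independent of these quantities, so we may take the directions equal. Thus \(\|U-U'\|=o_P(\tau)\). After adding \(N(0,\tau^2I)\) noise, the total variation distance is at most \(\E\min(1,\|U-U'\|/\tau)+o(1)\), which tends to zero.

\paragraph{Part (ii).}
Give \(w\) a uniformly random support, with all nonzero entries equal to \(\beta\). By Theorem~\ref{thm:erasure} and part (i), it is enough to bound the Bayes success probability for the observation \(\sqrt n\,w+Z\). The posterior probability of a support is proportional to a product, over its elements, of one increasing function of the observed coordinates. The Bayes rule therefore selects the \(D\) largest coordinates. It succeeds only if \(\sqrt n\beta+\min_{j\in S_0}Z_j\) exceeds the \((D-s+1)\)-st largest inactive \(Z_j\). The minimum is \(-\sqrt{2\log s}+O_P(1)\). By binomial tail counts, the order statistic is \(\{1+o_P(1)\}\sqrt{2\log\{p/(D-s+1)\}}\), and the same holds for absolute values. Since \(t_*\to\infty\) and \((1-\epsilon)\sqrt{1+\epsilon}<1\), the success probability tends to zero.

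\paragraph{Part (iii).}
Take any sequence \(w\in\cW\), and put \(b=\|w\|\) and \(u=w/b\). As above,
\[
u^\top\theta_\infty=\{1+o_P(1)\}b\gamma+O_P(\sqrt{V/p}).
\]
The component of \(\theta_\infty\) orthogonal to \(u\) has length \(\{1+o_P(1)\}\sqrt V\) and an independent uniform direction. Hence, up to a positive random factor, \(\theta_\infty\) can be represented as \(\mu u+Z\), where \(Z\sim N(0,I)\) and \(\mu=\{1+o_P(1)\}b\sqrt{\neff}+O_P(1)\). The inactive coordinates equal \(Z_j\). Every active coordinate has magnitude at least \(\{1-o_P(1)\}\sqrt{\neff}\,\beta-\sqrt{2\log s}-O_P(1)\). Whp, this strictly exceeds the \((D-s+1)\)-st largest inactive magnitude. Both claims follow, by Theorem~\ref{thm:erasure} and the convergence of the SIS scores.

\paragraph{Corollary~\ref{cor:resonance}.}
Here \(n\to0\), so \(\TV\{N(w,I/n),N(0,I/n)\}\to0\). Under the prior of part (ii), \(\Law_w(\theta_\infty)\) is thus within \(o(1)\) of a law that does not depend on the support. As in \citet[Theorem~4.2]{zhangchen2026}, a set of size at most \(D\) contains at most a fraction \(q_{p,D,s}\) of all supports. The average success probability is therefore at most \(q_{p,D,s}+o(1)\).
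\end{proof}

\section{Proof of the Fixed-Generation Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let \(R=(h+1)r\) and \((X,y)=(X_{0:h},Y_{0:h})\), so that rows \(1,\ldots,r\) are real. By \eqref{eq:markov}, for (i) and (ii) it is enough to compare events that are invariant under row permutations of \((X,y)\). The later generators depend on \((X,y)\) only through \(X^\top X\) and \(X^\top y\). For (iii), it is therefore enough to compare events that are invariant under \((X,y)\mapsto(\pi X,\pi y)\) for every orthogonal \(R\times R\) matrix \(\pi\). By decreasing \(c\), we may assume that \(p\) is large and \(R\le p/2\).

\paragraph{Step 1: a good event.}
Put \(A_m(X)=(X_{0:m}X_{0:m}^\top+\lambda_mI)^{-1}X_{0:m}\), so that \(\theta_m=A_m(X)^\top Y_{0:m}\). Define an \(R\times R\) matrix \(H(X)\) as follows. Its real rows are zero. For \(i\) in batch \(m+1\), row \(i\) is \(\{A_m(X)x_i\}^\top\), padded with zeros. Then \(H(X)\) is strictly lower triangular, and
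\[
y=H(X)y+e,
\]
where \(e\) lists the real labels and then the synthetic noises.

Put \(t=Xw/b\), \(v=\Sigma w/b\) and \(\wt X=X-tv^\top\). Then \(t\sim N(0,I_R)\) is independent of \(\wt X\), and \(\|v\|^2\le\Lambda\). Let \(E=\wt X\wt X^\top/p-I\) and \(\cB=\{\|E\|\le c_1/\log p\}\), where \(c_1\) is a small constant. If \(c\) is small relative to \(c_1\), Bernstein's inequality and a net give
\[
\Pp(\cB^c)\le2e^{-c'p/\log^2p}\le C/p .
\]

Let \(\mathcal T\) keep the entries of a matrix whose column belongs to an earlier batch than their row, and set the others to zero. A dyadic splitting of the batches gives \(\|\mathcal T(A)\|\le\lceil\log_2(h+1)\rceil\|A\|\). The definition of \(H=H(\wt X)\) can be rewritten as \(H=\mathsf D\,\mathcal T\{(I-H)E\}\), where \(\mathsf D\) is diagonal with entries \(p/(p+\lambda_m)\le1\). Thus \(\|H\|\le Cc_1(1+\|H\|)\) on \(\cB\). The event \(\cB\) is invariant under every orthogonal \(\pi\). So, on \(\cB\) and for all such \(\pi\),
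\begin{equation}\label{eq:good}
\|H(\pi\wt X)\|\le\epsilon_0,\qquad\|A_m(\pi\wt X)\|\le2/\sqrt p .
\end{equation}
The constant \(\epsilon_0\le1/2\) can be made as small as needed through \(c_1\).

\paragraph{Step 2: hiding the signal direction from the generator.}
Define \(\wt\Pp_w\) and \(\wt\Pp_*\) as the laws of \((X,y)\) when the recursion is replaced by \(y=H(\wt X)y+e\). Under both, \(e\) is independent of \(\wt X\) and has the same centered Gaussian law. Given \((\wt X,e)\), the \(t_i\) are independent. They are standard normal, except that under \(\wt\Pp_w\) the real rows have \(t_i\sim N\{be_i/(1+b^2),1/(1+b^2)\}\). We claim that
\begin{equation}\label{eq:blind}
\TV(\Pp_w,\wt\Pp_w)+\TV(\Pp_*,\wt\Pp_*)\le C\sqrt{R(R+r^2)}/p ,
\end{equation}
where all four are laws of \((X,y)\).

Fix \(m<h\), and for the moment restrict \(X,\wt X,y,t\) to batches \(0,\ldots,m\). Let \(\cB_m\supset\cB\) be the corresponding good event. Put \(A=A_m(X)\), \(\theta=A^\top y\), \(a=(\wt X\wt X^\top+\lambda_mI)^{-1}y\) and \(\wt\theta=\wt X^\top a\). Then
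\[
X^\top a=\wt\theta+v(t^\top a),\qquad(XX^\top+\lambda_mI)a=y+t(v^\top\wt\theta)+Xv(t^\top a).
\]
Multiplying the second identity by \(A^\top\) gives
\[
\theta-\wt\theta=(I-A^\top X)v\,(t^\top a)-A^\top X(w/b)\,(v^\top\wt\theta).
\]
Since \(0\preceq A^\top X\preceq I\), it follows that \(\|\theta-\wt\theta\|\le\sqrt\Lambda\,(|t^\top a|+|v^\top\wt\theta|)\).

Work under either modified law. Given \(\wt X\in\cB_m\), the vector \(a\) is centered Gaussian with covariance at most \(Cp^{-2}I\). Hence \(v^\top\wt\theta=(\wt Xv)^\top a\) has second moment at most \(CR/p^2\) on \(\cB_m\). Given \((\wt X,e)\), the variable \(t^\top a\) has variance at most \(\|a\|^2\) and absolute mean at most \(\|e_{1:r}\|\|a_{1:r}\|\). Its second moment on \(\cB_m\) is therefore at most \(C(R+r^2)/p^2\).

For \(i\) in batch \(m+1\), the original and modified label means differ by \(x_i^\top(\theta-\wt\theta)+t_iv^\top\wt\theta\), and \(x_i\) is independent of the earlier batches. This difference also has second moment at most \(C(R+r^2)/p^2\) on \(\cB_m\). By the chain rule, the conditional Kullback--Leibler divergence given \(X\), of the modified law from the original one, has expectation at most \(CR(R+r^2)/p^2\) on \(\cB\). Pinsker's inequality proves \eqref{eq:blind}.

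The converse statement now follows with \(h=g\). Under \(\wt\Pp_*\), we have \(t^\top y=O_P(\sqrt R)\). Under \(\wt\Pp_w\), we have \(t^\top y=\{1+o_P(1)\}br+O_P(\sqrt R)\). These are separated because \(R=o(r^2)\), and the right side of \eqref{eq:blind} tends to zero.

For (i)--(iii) we may assume \(h\ge r\), since the bounds are otherwise trivial. Then \eqref{eq:blind} is at most \(Crh/p\). It remains to compare \(\wt\Pp_w\) and \(\wt\Pp_*\) on invariant events.

\paragraph{Step 3: moving the real observations.}
For scalars \(t,y\) and a parameter \(\epsilon\in(0,1)\), define \(T^2=2(1+b^2)\log(r/\epsilon)\) and
\[
\psi(y)=\frac{e^{b^2y^2/\{2(1+b^2)\}}}{\sqrt{1+b^2}},\qquad
\delta(t,y)=\Bigl\{\frac{e^{bty-b^2t^2/2}}{\psi(y)}-1\Bigr\}\one\{y^2\le T^2\}.
\]
For each \(y\), \(\delta(t,y)\) has mean zero when \(t\sim N(0,1)\). The measure \(\mathbb Q=\prod_{j\le r}\{1+\delta(t_j,y_j)\}\cdot\wt\Pp_*\) is a probability measure. It agrees with \(\wt\Pp_w\) on the event that no real label is truncated, so \(\TV(\mathbb Q,\wt\Pp_w)\le\epsilon\). With respect to the law of \(X\) times Lebesgue measure, \(\wt\Pp_*\) has density
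\[
f(\wt X,y)=\varphi\{(I-H)y\}\prod_{j\le r}\psi(y_j),
\]
where \(\varphi\) is the \(N(0,I_R)\) density.

Fix a constant integer \(L\le h\). For each \(j\le r\), choose independently and uniformly \(L\) of the \(h\) synthetic rows that have position \(j\) within their batch. Let \(u_j\in\R^R\) equal \(L^{-1/2}\) on these rows and zero elsewhere. For a nonempty \(J\subset\{1,\ldots,r\}\) with \(|J|=k\), let \(\pi\) be the product over \(j\in J\) of the reflections exchanging the basis vector \(\mathbf e_j\) with \(u_j\). Then \(\pi\) is symmetric and orthogonal, and it is a permutation when \(L=1\). Define
\[
\Psi_J=\one_{\cB}\,\E_u\Bigl[\frac{f(\pi\wt X,\pi y)}{f(\wt X,y)}\prod_{j\in J}\delta(u_j^\top t,u_j^\top y)\Bigr].
\]
Let \(\mathcal D\) be an event invariant under all these maps. Expand the product that defines \(\mathbb Q\), and change variables by \(\pi\) in the term indexed by \(J\). This gives
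\[
(\mathbb Q-\wt\Pp_*)(\mathcal D\cap\cB)=\wt\E_*\Bigl[\one_{\mathcal D}\sum_{J\ne\emptyset}\Psi_J\Bigr].
\]
Under \(\wt\Pp_*\), the vector \(t\) is independent of \((\wt X,y)\), and different \(j\) use disjoint rows. Integrating over \(t\) shows that the \(\Psi_J\) are orthogonal. Hence
\begin{equation}\label{eq:l2}
|\mathbb Q(\mathcal D)-\wt\Pp_*(\mathcal D)|\le\frac Cp+\Bigl(\sum_{J\ne\emptyset}\wt\E_*\Psi_J^2\Bigr)^{1/2}.
\end{equation}

\paragraph{Step 4: the second moment.}
Write \(\Psi_J^2\) using independent copies \((u,\pi)\) and \((u',\pi')\), and fix both. Put \(H_0=H\), \(H_1=\pi H(\pi\wt X)\pi\) and \(H_2=\pi'H(\pi'\wt X)\pi'\). Let
\[
f_i(y)=\varphi\{(I-H_i)y\}\prod_{j\le r,\ j\notin J}\psi(y_j),\qquad i=0,1,2 .
\]
Given \(\wt X\in\cB\), the contribution of this pair to \(\wt\E_*\Psi_J^2\) is \(\int(f_1f_2/f_0)\prod_{j\in J}m_j\,dy\), where
\[
m_j=\frac{\psi(a_j)\psi(a_j')}{\psi(y_j)}\,\E_t\bigl[\delta(u_j^\top t,a_j)\,\delta(u_j'^\top t,a_j')\bigr],\qquad a_j=u_j^\top y,\quad a_j'=u_j'^\top y .
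\]

Put \(\varrho_j=u_j^\top u_j'\in[0,1]\) and \(\omega=2b^2/(1+2b^2)\). If \(\varrho_j=0\), then \(m_j=0\). For any centered Gaussian pair \((z,z')\) with covariance at most \(2I\), direct integration gives
\[
\E\exp\{b(za_j+z'a_j')-b^2(z^2+z'^2)/2\}\le\exp\{\omega(a_j^2+a_j'^2)/2\}.
\]
The independent case shows that \(\psi(a_j)\psi(a_j')\) obeys the same bound. Since \(1/\psi\le C\), and because of the truncation,
\begin{equation}\label{eq:mj}
|m_j|\le C\exp\{\omega(a_j^2+a_j'^2)/2\}\qquad\text{and}\qquad|m_j|\le Ce^{T^2}.
\end{equation}
Let \(\varrho_*=1\) if \(b^2<1/2\), and \(\varrho_*=1/(4b^2)\) otherwise. In both cases \(\omega(1+\varrho_*)<1\). Use the first bound in \eqref{eq:mj} when \(\varrho_j\le\varrho_*\), and the second otherwise. The exponentials from the first bound multiply to \(e^{y^\top Fy/2}\). Here \(F\succeq0\) has rank at most \(2k\), has norm at most \(\omega(1+\varrho_*)\), and is supported on the synthetic rows.

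Each \(f_i\) is a probability density, because \(I-H_i\) has determinant one and leaves the real coordinates outside \(J\) unchanged. It is Gaussian with precision matrix
\[
\Omega_i=(I-H_i)^\top(I-H_i)-\frac{b^2}{1+b^2}\sum_{j\le r,\ j\notin J}\mathbf e_j\mathbf e_j^\top .
\]
The three densities agree at \(y=0\), so the three determinants are equal. Therefore
\[
\int e^{y^\top Fy/2}\,\frac{f_1f_2}{f_0}\,dy=\Bigl\{\frac{\det\Omega_1\det\Omega_2}{\det\Omega_0\,\det(\Omega_1+\Omega_2-\Omega_0-F)}\Bigr\}^{1/2}.
\]
If \(\epsilon_0\) is small, the matrices \(\Omega_0+x(\Omega_1-\Omega_0)+x'(\Omega_2-\Omega_0)\) with \(x,x'\in[0,1]\) have spectra in a fixed compact subset of \((0,\infty)\), even after \(F\) is subtracted. Removing \(F\) thus changes the determinant by a factor of at most \(C^k\). What remains is a mixed second difference of \(\log\det\), which is at most \(C\|\Omega_1-\Omega_0\|_F\|\Omega_2-\Omega_0\|_F\) in absolute value. The integral is consequently at most
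\begin{equation}\label{eq:gauss}
C^k\exp\{C\|H_1-H_0\|_F^2+C\|H_2-H_0\|_F^2\}.
\end{equation}

We next average over \(\wt X\). Let \(\mathcal U\) be the set of \((L+1)k\) rows moved by \(\pi\). By \eqref{eq:good}, the rows and columns indexed by \(\mathcal U\) contribute at most \(Ck\) to \(\|H_1-H_0\|_F^2\). For \(i\notin\mathcal U\) in batch \(m+1\), the remaining entries of row \(i\) contribute at most \(\|\Upsilon_m\wt x_i\|^2\), where \(\Upsilon_m=A_m(\pi\wt X)-A_m(\wt X)\). Since \(\pi-I\) has rank \(k\), the matrix \(\Upsilon_m\) has rank at most \(3k\). Replace it by zero when its norm exceeds \(4/\sqrt p\), which changes nothing on \(\cB\).

Reveal the rows in \(\mathcal U\) first, and then the others in order. Then \(\Upsilon_m\) is known before \(\wt x_i\) is revealed. For any constant \(C_1\) and large \(p\), the conditional mean of \(\exp(C_1\|\Upsilon_m\wt x_i\|^2)\) is at most \((1-32C_1\Lambda/p)^{-3k/2}\). There are fewer than \(p\) rows, so the product of these bounds is at most \(C^k\). The same argument applies to \(\pi'\). By Cauchy--Schwarz, \eqref{eq:gauss} has expectation at most \(C^k\) on \(\cB\).

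Finally, average over \((u,u')\). The \(\varrho_j\) are iid, so
\[
\wt\E_*\Psi_J^2\le(C\nu)^k,\qquad\nu=\Pp(\varrho_1>0)+(r/\epsilon)^{2+2b^2}\,\Pp(\varrho_1>\varrho_*).
\]
Here \(C\) depends only on \(b\), \(\Lambda\) and \(L\). The sum in \eqref{eq:l2} is at most \(e^{Cr\nu}-1\). Since probabilities are at most one, we conclude that
\begin{equation}\label{eq:final}
|\Pp_w(\mathcal D)-\Pp_*(\mathcal D)|\le\epsilon+C\sqrt{r\nu}+Crh/p .
\end{equation}

\paragraph{Step 5: the three cases.}
For (i), take \(L=1\). Then \(\nu=1/h\), and we let \(\epsilon\to0\).

For (ii), take \(L=1\) and \(\epsilon=rh^{-1/(4+2b^2)}\), which we may assume is below one. Then \(\nu\le2h^{-2/(4+2b^2)}\), so \(\sqrt{r\nu}\le\sqrt2\,\epsilon\).

For (iii), take \(\epsilon=1/h\) and \(L=\lceil(5+4b^2)/\varrho_*\rceil\). By enlarging \(C\), we may assume \(h>L^2\). Two independent \(L\)-subsets of \(h\) rows share at least \(i\) rows with probability at most \((L^2/h)^i\). Since \(r\le h\),
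\[
\nu\le L^2/h+h^{4+4b^2}(L^2/h)^{5+4b^2}\le C/h .
\]
In each case, \eqref{eq:final} gives the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:barrier}]
Let \(h_*=\lfloor\sqrt p/\log p\rfloor\). Then \(r/h_*\to0\) and \(rh_*\log^2p=o(p)\). Theorem~\ref{thm:finite}(iii) gives \(\Delta(\theta_\infty)\to0\), uniformly over \(\|w\|_\Sigma=b\). Under \(\Pp_*\), any selector has average success probability at most \(q_{p,D,s}\) over the supports. Theorem~\ref{thm:erasure} now gives the first claim. The fixed-generation claims follow in the same way from parts (i) and (ii), with \(h=\min(g,h_*)\).
\end{proof}

\section{Remaining Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The hypothesis implies \(r\gg\sqrt p\). Put \(a_j=\Sigma^{-1}\mathbf e_j\), so that \(\|a_j\|\le\Lambda\), and keep \(\gamma\) and \(V\) as above. Since \(\tr\Sigma=p\), we have \(\|X_0X_0^\top/p-I\|=o_P(1)\). By Bernstein's inequality, uniformly in \(j\),
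\[
\gamma^{-1}a_j^\top Bw=\gamma^{-1}(X_0a_j)^\top(X_0X_0^\top+\lambda I)^{-1}X_0w=w_j+o_P(1).
\]
It is now enough to show that \(\max_j|a_j^\top\zeta|\le C\sqrt{V\log p/p}\) whp. In (R), summing the left inequality of \eqref{eq:telescope}, with \(G_{-1}=I/\lambda\), gives \(\Gamma\preceq I/\lambda\). The Gaussian tail bound then proves the claim.

In (M), the increments with \(R_g>p\) sum to \(\Sigma^{-1/2}\zeta^\circ\), where \(\zeta^\circ\) is the same sum for the whitened designs. This vector is spherically symmetric, and \(\|\zeta^\circ\|^2\le2V\) whp by the proof of Lemma~\ref{lem:norm}. So this part obeys the bound.

For \(R_g<p\), let \(P_g\) project onto the row space of \(X_{0:g}\), with \(P_{-1}=0\). Put \(k_g=p-gr\ge(1+c_0)r\) and \(J_g=X_g(I-P_{g-1})X_g^\top\). Then \(\zeta_g=(I-P_{g-1})X_g^\top J_g^{-1}\eta_g\), so \(\Gamma_g\preceq(P_g-P_{g-1})/\lambda_{\min}(J_g)\). Whp, for all such \(g\) and all \(j\),
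\[
\lambda_{\min}(J_g)\ge ck_g,\qquad\|(I-P_{g-1})a_j\|^2\le Ck_g/p .
\]
The first bound is the Gaussian singular value bound, applied given the earlier batches. For the second, the distance from \(a_j\) to the row space is at most \(\sqrt\Lambda\) times the distance from \(\Sigma^{-1/2}a_j\) to the whitened row space, which is uniform with codimension \(k_g\). Each bound fails with probability at most \(2e^{-cr}\), so a union bound applies.

By telescoping, the generations with \(2^i<k_g\le2^{i+1}\) contribute at most \(C/p\) to \(\sum_ga_j^\top\Gamma_ga_j\). There are \(O\{\log(p/r)\}=O(V)\) such groups. A Gaussian tail bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pi}]
Here \(B=I\), so \(\theta_\infty=w+\zeta\), where \(\zeta\) is centered and its law does not depend on \(w\). Exchangeability of the designs gives
\[
\E\|\zeta_g\|_\Sigma^2=\frac{\E\tr(\Sigma W_g^{-1})}{g+1}=\frac p{(g+1)(R_g-p-1)} .
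\]
The stated series is thus \(\E\|\zeta\|_\Sigma^2\), and the estimator \(\theta_g\) proves the upper bound.

For the lower bound, give \(w\) the uniform prior on \([-m,m]^p\). Estimators can be projected onto this cube in the norm \(\|\cdot\|_\Sigma\), so the loss is bounded. By Theorem~\ref{thm:erasure}, the limiting risk is at least the Bayes risk given \(\theta_\infty\). The posterior law of \(\zeta\) is its original law conditioned on the cube of half-width \(m\) centered at \(\theta_\infty\). As \(m\to\infty\), this cube contains the ball of radius \(\sqrt m\) about zero with probability tending to one. The posterior covariance therefore tends in probability to that of \(\zeta\). Fatou's lemma gives the lower bound \(\E\|\zeta\|_\Sigma^2\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
The estimator \(\widehat w=0\) gives the upper bound. For the lower bound, use the prior from the proof of Theorem~\ref{thm:sharp}(ii). After projection onto the ball of radius \(\sqrt s\beta\), the normalized loss is at most \(4\). By Theorems~\ref{thm:erasure} and~\ref{thm:sharp}(i), we may therefore pass to the observation \(\sqrt n\,w+Z\), with \(n\beta^2\le(2-\epsilon/2)\log(p/s)\).

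The posterior inclusion probabilities \(\pi_j\) sum to \(s\) and are ordered as the observed coordinates are. Hence \(\pi_j\) is at most \(s\) divided by the rank of coordinate \(j\). A given active coordinate equals \(\sqrt n\beta+O_P(1)\), so its rank divided by \(s\) tends to infinity in probability. Thus \(\pi_j\to0\) in probability for active \(j\). The Bayes risk is \(\beta^2(s-\E\sum_{j\in S_0}\pi_j)=\{1-o(1)\}s\beta^2\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:screened}]
Consider the oracle process that always fits least squares on \(S_0\), using the same designs and noises. It is enough to show that its SIS score vectors \(\widehat\omega_g\) satisfy \(\sup_g\|\widehat\omega_g-\Sigma w\|_\infty=o_P(1)\). Whp, SIS then selects \(S_0\) at every generation, and the two processes coincide by induction.

Apply Lemma~\ref{lem:limit} in dimension \(s\). Given the designs, \(\theta_g-w\) is a martingale, and \(\sum_g\E\|\zeta_g\|^2=O(1/r)\) as in the proof of Corollary~\ref{cor:pi}. Doob's inequality gives \(\sup_g\|\theta_g-w\|=o_P(1)\). The sample covariance of the active columns tends to \(\Sigma_{S_0S_0}\) uniformly in \(g\). The normal equations then give the claim for the active scores. Also \(\sup_g\|Y_{0:g}\|^2/R_g\le C\) whp.

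An inactive column \(j\) equals the active columns times \(\Sigma_{S_0S_0}^{-1}\Sigma_{S_0j}\), plus a Gaussian residual that is independent of the oracle labels. The first part contributes \((\Sigma w)_j+o_P(1)\), uniformly in \(j\) and \(g\). On the preceding event, the residual contributes more than a fixed \(x>0\) for some \(j\) and \(g\) with probability at most \(2p\sum_ge^{-cx^2R_g}\). This tends to zero because \(r/\log p\to\infty\).
\end{proof}

\end{document}
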